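\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage[cmex10]{amsmath}
\usepackage{amssymb}
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\Cg}{{\cal C}(g)}

\begin{document}
\title{Overflow Probability of Variable-Length Codes with Unbounded Conditional Cost: Sharp Growth Conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Prefix coding is studied for conditional cost functions with constant cost capacity. The known formulas for the overflow threshold assume bounded symbol costs. We let the normalized cost of the $i$-th code symbol be as large as $g_i$, for an arbitrary nondecreasing sequence $g$. We give necessary and sufficient conditions on $g$ for the first- and second-order formulas to hold for all such cost functions and all {\it general} sources. For nondegenerate i.i.d.\ sources and $g_i=\beta\ln i+\mathrm{const}+o(1)$, we determine the worst case. If $\beta>1$, the first-order threshold is multiplied by $\beta$. If $\beta=1$, the second-order threshold increases by an explicit amount. If $0<\beta<1$, the loss is logarithmic, and we find it up to $O(1)$ for finite alphabets and overflow probabilities in $(0,1/2)$.
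\end{abstract}

\section{Introduction}
When code symbols have unequal costs, a variable-length code is judged by the cost of its codewords. The minimum average cost was found by Krause \cite{Krause} for i.i.d.\ sources and by Han and Uchida \cite{HU} for {\it general} sources. Uchida and Han \cite{UH} introduced a second criterion, the probability that the codeword cost overflows a threshold.

Nomura and Matsushima \cite{NM} obtained the first- and second-order overflow thresholds for the {\it regular} cost functions of Han and Kato \cite{HK}. In this class the cost of a symbol may depend on all preceding symbols, but the conditional cost capacity is constant. Nomura \cite{Nomura} related the overflow problem to fixed-length coding, and Yagi and Nomura \cite{YN} treated the average cost when errors are allowed.

All the formulas in \cite{NM,Nomura,YN} depend on the cost function only through its capacity. Their direct parts, however, use the largest conditional cost $c_{max}$ as a finite constant. Regularity does not imply $c_{max}<\infty$, because there are infinitely many contexts. Golin and Li \cite{GL} handled unbounded costs in a different setting, namely the average cost for memoryless costs on an infinite code alphabet. To our knowledge, the overflow threshold for unbounded conditional costs has not been determined.

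In this paper, we find how far the boundedness assumption of \cite{NM} can be relaxed. Normalize the capacity to one nat per unit cost, and let the $i$-th code symbol cost at most $g_i$, where $g$ is nondecreasing. We prove that the first-order formula holds for all such regular cost functions and all sources if and only if
\begin{equation}\label{C1}
g_{i+1}=o\Big(\sum_{j\le i}e^{-\rho g_j}\Big)\quad\mbox{for every }0<\rho<1.
\end{equation}
The corresponding condition for the second-order formula is
\begin{equation}\label{C2}
g_{i+1}^2=o\Big(\sum_{j\le i}g_je^{-g_j}\Big).
\end{equation}
When a condition fails, one fixed cost function violates the formula for every nondegenerate i.i.d.\ source.

We then compute the worst case under logarithmic growth. For example, take a binary code alphabet, $g_i=\ln(i+1)$, and an i.i.d.\ source with entropy $H$ and variance of self-information $0<\sigma^2<\infty$. The first-order threshold is still $H$. The largest second-order threshold at overflow probability $0<\varepsilon<1$ is
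\[
\sigma\Phi^{-1}(1-\varepsilon)+2\sqrt{(2\ln2-1)H},
\]
where $\Phi$ is the standard Gaussian distribution function. Bounded costs give only the first term. We also show that the second term cannot occur when the cost of a symbol depends on the past only through its position.

\section{Preliminaries}
\subsection{Variable-length codes with unbounded conditional cost}
Logarithms are natural throughout. A {\it general} source ${\bf X}=\{X^n\}_{n=1}^\infty$ is a sequence of random variables with $X^n\in{\cal X}^n$, where ${\cal X}$ is countable \cite{Han}. We write $\imath_n=-\ln P_{X^n}(X^n)$. For an i.i.d.\ source, $H$ and $\sigma^2$ denote the mean and variance of $\imath_1$.

The code alphabet is ${\cal U}=\{1,\dots,K\}$ with $K\ge2$. A word is a finite string $w$ over ${\cal U}$, and $|w|$ is its length. A code $\varphi_n$ maps ${\cal X}^n$ injectively onto a prefix-free set of nonempty words.

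The cost of a word is $c(u_1^l)=\sum_{i=1}^l c(u_i|u_1^{i-1})$, where each conditional cost is positive and finite. The empty word has cost $0$. Fix $\alpha>0$. We call $c$ {\it regular} if
\[
Q(u|w)\stackrel{\mathrm{def}}{=}e^{-\alpha c(u|w)}
\]
is a probability distribution on ${\cal U}$ for every word $w$. In the notation of \cite{NM}, $\alpha=\alpha_c\ln K$. We specify regular cost functions through $Q$, and put $Q(w)=e^{-\alpha c(w)}$.

\begin{definition}
An {\it envelope} is a nondecreasing real sequence $g=\{g_i\}_{i=1}^\infty$ with $g_1\ge\ln K$. The class $\Cg$ consists of the regular cost functions with $\alpha c(u|w)\le g_{|w|+1}$ for all $u$ and $w$.
\end{definition}

Since ${\cal U}$ is finite, every regular cost function belongs to some $\Cg$. Set
\[
p_i=e^{-g_i},\quad q_i=1-(K-1)p_i,\quad h_i=\sum_{j\le i}p_jg_j .
\]
The distributions allowed at position $i$ form a simplex whose vertices are the permutations of $\pi_i=(q_i,p_i,\dots,p_i)$.

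\subsection{Overflow probability and achievable thresholds}
The overflow probability of a code at threshold $\eta>0$ is
\[
\varepsilon_n(\varphi_n,\eta)=\Pr\{c(\varphi_n(X^n))>\eta\}.
\]
\begin{definition}
Let $0\le\varepsilon<1$ and $a>0$. A sequence $\{\eta_n\}$ is $\varepsilon$-achievable if some codes satisfy $\limsup_n\varepsilon_n(\varphi_n,\eta_n)\le\varepsilon$. With $\inf\emptyset=\infty$, define
\begin{align*}
R_c(\varepsilon|{\bf X})&=\inf\{R>0: \{nR\}\mbox{ is $\varepsilon$-achievable}\},\\
L_c(\varepsilon,a|{\bf X})&=\inf\{L: \{na+L\sqrt n\}\mbox{ is $\varepsilon$-achievable}\}.
\end{align*}
\end{definition}

For bounded regular costs, these quantities equal, respectively, the following two numbers \cite{NM}:
\begin{align*}
R_0&=\inf\Big\{R:\limsup_{n\to\infty}\Pr\{\imath_n\ge\alpha nR\}\le\varepsilon\Big\},\\
L_0&=\inf\Big\{L:\limsup_{n\to\infty}\Pr\{\imath_n\ge\alpha(na+L\sqrt n)\}\le\varepsilon\Big\}.
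\end{align*}

\begin{definition}
For $t\ge0$, a word $w$ is {\it $t$-cheap} if $\alpha c(w)\le t$. Let $N_c(t)$ be the largest size of a prefix-free set of $t$-cheap words. The {\it deficiency} of $c$ is
\[
D_c(t)=t-\ln N_c(t).
\]
\end{definition}
The Kraft inequality $\sum_wQ(w)\le1$ for prefix-free sets gives $D_c(t)\ge0$.

\section{Key Lemmas}
The first lemma reduces the overflow problem to estimating $N_c$. It is a standard counting argument (cf.\ \cite{NM,Nomura,KV}).

\begin{lemma}\label{count}
Let $c$ be regular and $N=N_c(\alpha\eta)$. Some code satisfies
\[
\varepsilon_n(\varphi_n,\eta)\le\Pr\{\imath_n\ge\ln N\}.
\]
Every code satisfies, for all $y>0$,
\[
\varepsilon_n(\varphi_n,\eta)\ge\Pr\{\imath_n\ge\ln N+y\}-e^{-y}.
\]
\end{lemma}
\begin{IEEEproof}
At most $N-1$ source sequences have probability greater than $1/N$. Give them distinct words from a prefix-free set of $N$ words of cost at most $\eta$. Some word $v$ of the set is unused, and the other sequences receive $v2,v12,v112,\dots$. This proves the first claim.

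In any code, at most $N$ sequences avoid overflow. Those among them of probability at most $e^{-y}/N$ have total probability at most $e^{-y}$. This proves the second claim.
\end{IEEEproof}

The next two lemmas bound the largest deficiency in $\Cg$ from both sides by means of one random walk. Let $Y_j=-\ln\pi_j(U_j)$, where the $U_j\sim\pi_j$ are independent. Note that $0<Y_j\le g_j$. Put
\[
S_i=\sum_{j\le i}Y_j,\qquad \Lambda_i(\theta)=\ln Ee^{\theta S_i},
\]
with $S_0=0$. For $0\le\theta<1$, the inequality $q\le q^{1-\theta}\le q+\theta(1-q)$ on $[0,1]$ gives
\begin{align}
Z_j(\theta)\stackrel{\mathrm{def}}{=}Ee^{\theta Y_j}&=(K-1)p_j^{1-\theta}+q_j^{1-\theta}\nonumber\\
&=1+(K-1)p_j(e^{\theta g_j}-1)+r_j,\label{Z}
\end{align}
where $0\le r_j\le\theta(K-1)p_j$. Since $p_j\le1/K$, we have $Z_j(\theta)\ge1+(1-K^{-\theta})p_j^{1-\theta}$. Using $\ln(1+x)\ge x/2$ on $[0,1]$ and $\ln(1+x)\le x$, we obtain
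\begin{equation}\label{Lam}
\frac{1-K^{-\theta}}2\sum_{j\le i}p_j^{1-\theta}\le\Lambda_i(\theta)\le K\sum_{j\le i}p_j^{1-\theta}.
\end{equation}
Also, $-q_j\ln q_j\le(K-1)p_j$ and $g_j\ge\ln2$ imply $p_jg_j\le EY_j\le3Kp_jg_j$. Jensen's inequality and the bound $e^x\le1+2x$ on $[0,1]$ then give, respectively,
\begin{equation}\label{Lamh}
\Lambda_i(\theta)\ge\theta h_i,\qquad
\Lambda_i(1/g_{i+1})\le 6Kh_i/g_{i+1}.
\end{equation}

Finally, for every $c\in\Cg$,
\begin{equation}\label{finite}
\alpha c(w)+g_{|w|+1}\le t\quad\Longrightarrow\quad |w|\le te^t .
\end{equation}
Indeed, the $j$-th symbol of such a word contributes at least $-\ln(1-p_j)\ge p_j\ge e^{-t}$ to $\alpha c(w)$.

\begin{lemma}\label{direct}
For every $c\in\Cg$, $t\ge0$ and $0\le\theta<1$,
\[
D_c(t)\le\theta t+\sup_{i\ge0}\{g_{i+1}-\Lambda_i(\theta)\}.
\]
\end{lemma}
\begin{IEEEproof}
We use a threshold tree of the Tunstall--Khodak type \cite{DRS}, with a threshold that depends on the depth. Starting from the empty word, replace a word $v$ by its $K$ children whenever $\alpha c(v)+g_{|v|+1}\le t$. By (\ref{finite}), this ends with a finite prefix-free set $W$. Every $w\in W$ is $t$-cheap and satisfies $Q(w)<e^{-t+g_{|w|+1}}$.

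A concave function on a simplex attains its minimum at a vertex, so
\[
\sum_{u\in{\cal U}}Q(u|v)^{1-\theta}\ge Z_{|v|+1}(\theta)
\]
for every $v$. Hence no replacement decreases the sum of $Q(w)^{1-\theta}e^{-\Lambda_{|w|}(\theta)}$ over the current words. This sum starts at $1$, and therefore
\begin{align*}
1&\le\sum_{w\in W}Q(w)^{1-\theta}e^{-\Lambda_{|w|}(\theta)}\\
&\le N_c(t)\,e^{-(1-\theta)t}\sup_{i\ge0}e^{g_{i+1}-\Lambda_i(\theta)}.
\end{align*}
Taking logarithms proves the lemma.
\end{IEEEproof}

The choice $\theta=0$ recovers the usual loss of order $c_{max}$. For the opposite direction, define
\begin{align*}
\tau(t)&=\min\{i\ge0:S_i+g_{i+1}+g_{i+2}>t\},\\
\Delta(t)&=-\ln E\,p_{\tau(t)+1}.
\end{align*}
The stopping time $\tau(t)$ is bounded, by (\ref{finite}).

\begin{lemma}\label{converse}
Let $g$ be an envelope.
\begin{enumerate}
\item For each $t\ge g_1$, some $c\in\Cg$ satisfies $D_c(t)\ge\Delta(t)-\ln K$.
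\item For each sequence $t_k\to\infty$, a single $c\in\Cg$ satisfies
\[
D_c(t_k+\sqrt{t_k})\ge\Delta(t_k)-\ln K
\]
for infinitely many $k$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
Suppose that allowed distributions $Q(\cdot|v)$ have been fixed for $|v|<\ell$. Let $G=g_1+\dots+g_\ell$, $t\ge g_{\ell+1}$ and $T\ge t+G$. We complete $Q$ in three stages so that only finitely many words are $T$-cheap and
\begin{equation}\label{ext}
D_c(T)\ge\Delta(t)-\ln K.
\end{equation}

{\it Stage 1.} From length $\ell$ on, use $Q(\cdot|v)=\pi_{|v|+1}$. Along each path, stop at the first word $w$ with $|w|\ge\ell$ and
\[
\alpha c(w)+g_{|w|+1}+g_{|w|+2}>T.
\]
By (\ref{finite}), the stopping words form a finite prefix-free set $W$ that meets every infinite path. Each $w\in W$ satisfies
\begin{equation}\label{room}
\alpha c(w)+g_{|w|+1}\le T.
\end{equation}
If $|w|=\ell$, this follows from $\alpha c(w)\le G$. Otherwise the parent $v$ of $w$ was not stopped, so the left side is at most $\alpha c(v)+g_{|w|}+g_{|w|+1}\le T$.

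{\it Stage 2.} For $w\in W$, put $m_w=e^TQ(w)p_{|w|+1}$. By (\ref{room}), $m_w\ge1$. Choose the integer $r\ge1$ with $m_w<K^r\le Km_w$, and use the uniform distribution for the $r$ symbols after $w$. Each of the resulting $K^r$ words $v$ satisfies $Q(v)p_{|w|+1}<e^{-T}$.

{\it Stage 3.} After each such $v$, use $\pi_{|w|+1}$ at every position. This is allowed because $p_i$ is nonincreasing. An extension of $v$ that uses a symbol other than $1$ is not $T$-cheap. Since $q_{|w|+1}<1$, only finitely many of $v,v1,v11,\dots$ are $T$-cheap.

Thus there are finitely many $T$-cheap words, and each is a prefix of one of the strings $v111\cdots$. A prefix-free set contains at most one prefix of each such string. Hence
\begin{equation}\label{Nup}
N_c(T)\le\sum_{w\in W}Km_w=Ke^T\sum_{w\in W}Q(w)p_{|w|+1}.
\end{equation}
Draw a path from $Q$, using $U_{\ell+1},U_{\ell+2},\dots$ as its symbols during Stage 1. Its stopping word satisfies $\alpha c(w)\le G+S_{|w|}$, and so
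\[
S_{|w|}+g_{|w|+1}+g_{|w|+2}>T-G\ge t.
\]
Therefore $|w|\ge\tau(t)$, and the last sum in (\ref{Nup}) is at most $Ep_{\tau(t)+1}$. This proves (\ref{ext}).

Part 1 is the case $\ell=0$, $T=t$. For part 2, start with $\ell=0$ and repeat the following step. Choose a new $k$ with $t_k\ge g_{\ell+1}$ and $\sqrt{t_k}\ge G$. Apply the construction with $t=t_k$ and $T=t_k+\sqrt{t_k}$. Then increase $\ell$ beyond the length of every $T$-cheap word, and retain $Q(\cdot|v)$ only for $|v|<\ell$. No word of length $\ell$ is $T$-cheap, so later steps do not change $N_c(T)$. Since $\ell\to\infty$, the retained distributions define the required cost function.
\end{IEEEproof}

We will often apply Lemma \ref{converse} through the following implication, valid for $i\ge1$ and $\theta>0$:
\begin{equation}\label{test}
t\ge2g_{i+1}+\frac{g_{i+1}+\Lambda_i(\theta)}{\theta}
\ \Longrightarrow\ \Delta(t)\ge g_{i+1}-\ln2.
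\end{equation}
To verify it, note that $\tau(t)<i$ implies $S_i>t-2g_{i+1}$. By the Chernoff bound, this event has probability at most $p_{i+1}$. If $\tau(t)\ge i$, then $p_{\tau(t)+1}\le p_{i+1}$. Hence $Ep_{\tau(t)+1}\le2p_{i+1}$.

\section{Infimum of $\varepsilon$-achievable threshold}
In the first-order problem, the relevant quantity is
\[
d(c)=\liminf_{t\to\infty}\frac{\ln N_c(t)}t=1-\limsup_{t\to\infty}\frac{D_c(t)}t .
\]
\begin{lemma}\label{first}
Let $c$ be regular and $0\le\varepsilon<1$. If $d(c)>0$, every general source satisfies
\[
R_0\le R_c(\varepsilon|{\bf X})\le R_0/d(c).
\]
An i.i.d.\ source with $0<H<\infty$ satisfies $R_c(\varepsilon|{\bf X})=H/(\alpha d(c))$, read as $\infty$ when $d(c)=0$.
\end{lemma}
\begin{IEEEproof}
The lower bound follows from Lemma \ref{count} with $\ln N_c(t)\le t$ and $y=\delta n$, on letting $\delta\downarrow0$. If $R_0<R'<d(c)R$, then $\ln N_c(\alpha nR)\ge\alpha nR'$ for large $n$. By Lemma \ref{count}, $\{nR\}$ is then $\varepsilon$-achievable, which gives the upper bound.

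For an i.i.d.\ source, $R_0=H/\alpha$. Let $R>0$ satisfy $\alpha d(c)R<H$. Take $t_k\to\infty$ attaining $d(c)$, and put $n_k=\lfloor t_k/(\alpha R)\rfloor$. Then
\[
\ln N_c(\alpha n_kR)\le\ln N_c(t_k)=(\alpha d(c)R+o(1))n_k .
\]
By Lemma \ref{count} and the law of large numbers, the overflow probability of any codes tends to $1$ along $n_k$.
\end{IEEEproof}

\begin{theorem}\label{thm1}
Let $g$ be an envelope. If (\ref{C1}) holds, then $R_c(\varepsilon|{\bf X})=R_0$ for every $c\in\Cg$, every general source and every $0\le\varepsilon<1$.

If (\ref{C1}) fails, a single $c\in\Cg$ satisfies $R_c(\varepsilon|{\bf X})>R_0$ for every i.i.d.\ source with $0<H<\infty$ and every $0\le\varepsilon<1$.
\end{theorem}
\begin{IEEEproof}
(Direct Part) Fix $0<\theta<1$. By (\ref{C1}) and (\ref{Lam}), $\Lambda_i(\theta)\ge g_{i+1}$ for large $i$. The supremum in Lemma \ref{direct} is thus finite, so $d(c)\ge1-\theta$. Hence $d(c)=1$, and Lemma \ref{first} applies.

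(Converse Part) There are $0<\rho<1$ and $B<\infty$ such that $\sum_{j\le i}p_j^\rho\le Bg_{i+1}$ for infinitely many $i$. This forces $g_i\to\infty$. For these $i$, put
\[
t=Cg_{i+1},\qquad C=2+\frac{1+KB}{1-\rho}.
\]
Then (\ref{Lam}) and (\ref{test}) with $\theta=1-\rho$ give $\Delta(t)\ge t/C-\ln2$. Part 2 of Lemma \ref{converse} yields a cost function with $d(c)\le1-1/C$, and Lemma \ref{first} completes the proof.
\end{IEEEproof}

Under logarithmic growth, the loss can be computed exactly.
\begin{theorem}\label{super}
Let $g$ be an envelope with $g_i/\ln i\to\beta\in[0,\infty]$. For every i.i.d.\ source with $0<H<\infty$ and every $0\le\varepsilon<1$,
\[
\max_{c\in\Cg}R_c(\varepsilon|{\bf X})=\max\{1,\beta\}\frac H\alpha .
\]
The cost function $c^*$ given by $Q(\cdot|w)=\pi_{|w|+1}$ attains the maximum.
\end{theorem}
\begin{IEEEproof}
(Direct Part) We may assume $\beta<\infty$. If $0<\rho<1$ and $\rho\beta<1$, then
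\[
\sum_{j\le i}p_j^\rho\ge ip_i^\rho=i^{1-\rho\beta+o(1)}.
\]
By (\ref{Lam}), the supremum in Lemma \ref{direct} is finite for $\theta=1-\rho$. Hence $d(c)\ge1/\max\{1,\beta\}$ for all $c\in\Cg$.

(Converse Part) Since $d(c^*)\le1$, we may assume $\beta>1$. For $1/\beta<\rho<1$, we have $\sum_jp_j^\rho<\infty$. Let $W$ be a prefix-free set of $t$-cheap words for $c^*$, of length at most $i$. The subadditivity of $x^\rho$ gives
\[
|W|e^{-\rho t}\le\sum_{w\in W}Q(w)^\rho\le\sum_{v\in{\cal U}^i}Q(v)^\rho=e^{\Lambda_i(1-\rho)}.
\]
By (\ref{Lam}), the right side is bounded in $i$. Thus $d(c^*)\le1/\beta$. Both parts now follow from Lemma \ref{first}.
\end{IEEEproof}

\begin{remark}
In the proof of Lemma \ref{first}, the overflow probability tends to $1$ along a subsequence. Hence any codes for such an i.i.d.\ source satisfy $\limsup_n\frac1nEc(\varphi_n(X^n))\ge H/(\alpha d(c))$. When (\ref{C1}) fails, the formula $H/\alpha$ for the average cost therefore cannot be extended to $\Cg$ either.
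\end{remark}

\section{Infimum of $(\varepsilon,a)$-achievable threshold}
The second-order counterpart of $d(c)$ is
\[
\kappa(c)=\limsup_{t\to\infty}\frac{D_c(t)}{\sqrt t}\in[0,\infty].
\]
\begin{lemma}\label{second}
Let $c$ be regular. If $\kappa(c)<\infty$, then for every general source, $a>0$ and $0\le\varepsilon<1$,
\[
L_0\le L_c(\varepsilon,a|{\bf X})\le L_0+\kappa(c)\sqrt{a/\alpha}.
\]
For an i.i.d.\ source with $0<\sigma^2<\infty$ and $0<\varepsilon<1$, and any value of $\kappa(c)$,
\begin{equation}\label{iid}
L_c\Big(\varepsilon,\frac H\alpha\Big|{\bf X}\Big)=\frac{\sigma\Phi^{-1}(1-\varepsilon)+\kappa(c)\sqrt H}{\alpha}.
\end{equation}
\end{lemma}
\begin{IEEEproof}
Put $t_n=\alpha(na+L\sqrt n)$. If $\kappa(c)<\infty$, then
\[
t_n-(\kappa(c)+o(1))\sqrt{\alpha an}\le\ln N_c(t_n)\le t_n .
\]
Lemma \ref{count} with $y=n^{1/4}$ gives the two general bounds. For the i.i.d.\ source and $a=H/\alpha$, the central limit theorem gives $L_0=\sigma\Phi^{-1}(1-\varepsilon)/\alpha$. It remains to prove the lower bound in (\ref{iid}).

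Let $L$ be smaller than the right side of (\ref{iid}). Choose a real $\kappa'<\kappa(c)$ with
\[
z\stackrel{\mathrm{def}}{=}\alpha L-\kappa'\sqrt H<\sigma\Phi^{-1}(1-\varepsilon).
\]
There are arbitrarily large $t$ with $D_c(t)\ge\kappa'\sqrt t$. For each of them, take the largest $n$ with $t_n\le t$. Then $t-t_n=O(1)$, and
\[
\ln N_c(t_n)\le t-\kappa'\sqrt t=nH+(z+o(1))\sqrt n.
\]
By Lemma \ref{count}, the limit superior of the overflow probability is at least $1-\Phi(z/\sigma)>\varepsilon$.
\end{IEEEproof}

\begin{theorem}\label{thm2}
Let $g$ be an envelope. If (\ref{C2}) holds, then $L_c(\varepsilon,a|{\bf X})=L_0$ for every $c\in\Cg$, every general source, $a>0$ and $0\le\varepsilon<1$.

If (\ref{C2}) fails, a single $c\in\Cg$ satisfies $L_c(\varepsilon,H/\alpha|{\bf X})>L_0$ for every i.i.d.\ source with $0<\sigma^2<\infty$ and every $0<\varepsilon<1$.
\end{theorem}
\begin{IEEEproof}
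(Direct Part) Fix $B>0$. By (\ref{C2}), there is $i_0$ such that $h_i\ge Bg_{i+1}^2$ for $i\ge i_0$. For these $i$, (\ref{Lamh}) gives
\[
g_{i+1}-\Lambda_i(\theta)\le g_{i+1}-\theta Bg_{i+1}^2\le\frac1{4\theta B}.
\]
Lemma \ref{direct} with $\theta=1/(2\sqrt{Bt})$ yields $D_c(t)\le\sqrt{t/B}+g_{i_0}$ for large $t$. Since $B$ is arbitrary, $\kappa(c)=0$, and Lemma \ref{second} applies.

(Converse Part) There is $B<\infty$ such that $h_i\le Bg_{i+1}^2$ for infinitely many $i$. This again forces $g_i\to\infty$. For large such $i$, put $t=Cg_{i+1}^2$ with $C=6KB+2$. By (\ref{Lamh}) and (\ref{test}) with $\theta=1/g_{i+1}$,
\[
\Delta(t)\ge\sqrt{t/C}-\ln2 .
\]
Part 2 of Lemma \ref{converse} yields a cost function with $\kappa(c)\ge C^{-1/2}$, and (\ref{iid}) completes the proof.
\end{IEEEproof}

Envelopes with $g_i=\ln i+O(1)$ satisfy (\ref{C1}). They violate (\ref{C2}), because $h_i=\Theta(\ln^2i)$. We now find the exact loss at this critical growth.

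\begin{theorem}\label{critical}
Let $g$ be an envelope with $(K-1)\,i\,e^{-g_i}\to\lambda\in(0,\infty)$, and put
\[
\kappa_\lambda=2\sqrt{(1+\lambda)\ln(1+1/\lambda)-1}.
\]
Then $\max_{c\in\Cg}\kappa(c)=\kappa_\lambda$. In particular, for every i.i.d.\ source with $0<\sigma^2<\infty$ and every $0<\varepsilon<1$,
\[
\max_{c\in\Cg}L_c\Big(\varepsilon,\frac H\alpha\Big|{\bf X}\Big)=\frac{\sigma\Phi^{-1}(1-\varepsilon)+\kappa_\lambda\sqrt H}\alpha ,
\]
and one cost function attains all these maxima.
\end{theorem}
\begin{IEEEproof}
Let $\psi(s)=\lambda(e^s-1-s)$. The function $s-\psi(s)$ is largest at $s_*=\ln(1+1/\lambda)$, where its value is $\mu=\kappa_\lambda^2/4>0$. We first show that, for fixed $s_0>0$ and as $\theta\downarrow0$,
\begin{equation}\label{scale}
\theta\Lambda_i(\theta)=\psi(\theta\ln i)+o(1)
\end{equation}
uniformly in $1\le i\le e^{s_0/\theta}$.

For $j\le e^{s_0/\theta}$, the quantity $j^\theta$ is bounded and $e^{\theta g_j}=j^\theta+O(\theta)$. Thus (\ref{Z}) gives
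\[
\ln Z_j(\theta)=(K-1)p_j(j^\theta-1)+O(\theta/j+1/j^2).
\]
The error terms sum to $O(1)$. Replacing $(K-1)p_j$ by $\lambda/j$ changes the sum by $o(1/\theta)$. Comparison with integrals gives
\[
\sum_{j\le i}\frac{j^\theta-1}j=\frac{i^\theta-1}\theta-\ln i+O(1),
\]
and (\ref{scale}) follows.

(Direct Part) Choose $s_0$ such that $h_i\ge(\ln i)^2/s_0$ for all $i\ge1$. For $i>e^{s_0/\theta}$, (\ref{Lamh}) gives $\Lambda_i(\theta)\ge\ln i$, so $g_{i+1}-\Lambda_i(\theta)$ is bounded above by a constant. The same is true for $i=0$. For the remaining $i$, (\ref{scale}) applies. Hence
\[
\sup_{i\ge0}\{g_{i+1}-\Lambda_i(\theta)\}\le\frac{\mu+o(1)}\theta .
\]
Lemma \ref{direct} with $\theta=\sqrt{\mu/t}$ gives $\kappa(c)\le2\sqrt\mu=\kappa_\lambda$.

(Converse Part) We split $Ep_{\tau(t)+1}$ according to the size of $\tau(t)$. Put $i_k=\lfloor e^k\rfloor$ and $\theta_k=s_*/k$. On the event $i_{k-1}<\tau(t)\le i_k$, we have
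\[
p_{\tau(t)+1}=O(e^{-k}),\qquad S_{i_k}>t-2g_{i_k+2}.
\]
Since $\theta_kg_{i_k+2}=O(1)$, the Chernoff bound shows that this event contributes at most
\[
\exp\{-k-\theta_kt+\Lambda_{i_k}(\theta_k)+O(1)\},
\]
with a constant independent of $k$ and $t$. By (\ref{scale}), as $k\to\infty$,
\[
k-\Lambda_{i_k}(\theta_k)=\frac{s_*-\psi(s_*)+o(1)}{\theta_k}=\frac{\mu+o(1)}{\theta_k}.
\]
Fix $0<\mu'<\mu$. There is $k_0$, independent of $t$, such that the contribution of each $k>k_0$ is at most
\[
\exp\{-\theta_kt-\mu'/\theta_k\}\le\exp\{-2\sqrt{\mu't}\}.
\]
For large $t$, the event $\tau(t)\le i_{k_0}$ is empty, because $Y_j\le g_j$. The event $\tau(t)>i_{\lceil t\rceil}$ contributes $O(e^{-t})$. Therefore
\[
Ep_{\tau(t)+1}\le\lceil t\rceil e^{-2\sqrt{\mu't}}+O(e^{-t}).
\]
Letting $\mu'\uparrow\mu$ gives $\liminf_t\Delta(t)/\sqrt t\ge\kappa_\lambda$. Part 2 of Lemma \ref{converse} yields a cost function with $\kappa(c)\ge\kappa_\lambda$. The statement on thresholds follows from (\ref{iid}).
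\end{IEEEproof}

\begin{remark}
Critical growth arises when costs are the ideal code lengths of an adaptive estimator. Suppose $Q(u|w)=(n_u(w)+\gamma)/(|w|+K\gamma)$, where $\gamma>0$ and $n_u(w)$ counts the occurrences of $u$ in $w$. The smallest envelope of this cost function has $\lambda=(K-1)\gamma$. The example in the Introduction is the envelope of Laplace's binary estimator. Theorem \ref{critical} gives the worst case in the class, and only an upper bound for the estimator itself.
\end{remark}

The worst cost function in Theorem \ref{super} depends on the past only through the position. At critical growth, such cost functions cause no second-order loss.

\begin{theorem}
Let $g$ be an envelope with $g_i=\ln i+O(1)$. If $c\in\Cg$ and $c(u|w)$ depends only on $u$ and $|w|$, then $\kappa(c)=0$.
\end{theorem}
\begin{IEEEproof}
Draw a path from $Q$. Its normalized symbol costs $\xi_j\in(0,g_j]$ are independent. Put $V_i=\sum_{j\le i}\xi_j$. For $0<b<t$, the words at which $\alpha c$ first enters $(t-b,t]$ form a prefix-free set, and each has probability less than $e^{b-t}$. Hence
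\begin{equation}\label{hit}
D_c(t)\le b-\ln\Pr\{V_i\in(t-b,t]\mbox{ for some }i\}.
\end{equation}
Let $\ell=\lceil\exp(t^{2/5})\rceil$. We show that for large $t$ the probability in (\ref{hit}) is at least $1/(2t)$, with $b=O(g_\ell)$. This gives $D_c(t)=O(t^{2/5})$ and proves the theorem.

Let $m$ and $s^2$ be the mean and variance of $V_\ell$, so that $s^2\le g_\ell m$. If $V_\ell>t$, then some $V_i$ lies in $(t-g_\ell,t]$. When $m\ge2t$, this event has probability $1-o(1)$ by Chebyshev's inequality. We may therefore assume $m<2t$.

If every symbol at position $j$ has probability below $0.9$, then $\xi_j>0.1$ surely. There are at most $20t$ such positions $j\le\ell$. At any other position, the least likely symbol has probability $x\in[p_j,0.1]$. Comparing it with the most likely symbol gives
\[
\mathrm{Var}\,\xi_j\ge0.9\,x\ln^2(0.9/x)\ge0.9\,p_j\ln^2(0.9/p_j),
\]
since the middle expression increases on $(0,0.1]$. The right side is $\Theta(j^{-1}\ln^2j)$. Summing over $t^2\le j\le\ell$, with at most $20t$ terms omitted, gives $s^2=\Omega(t^{6/5})$.

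By the Berry--Esseen theorem for independent summands \cite{Feller}, the distribution function of $(V_\ell-m)/s$ differs from $\Phi$ by at most
\[
C_0s^{-3}\sum_{j\le\ell}E|\xi_j-E\xi_j|^3\le C_0g_\ell/s=o(1),
\]
where $C_0$ is an absolute constant. If $m>t$, then $\Pr\{V_\ell>t\}\ge1/3$, which suffices.

Finally, let $m\le t$. The concavity of entropy gives $E\xi_j\ge EY_j\ge p_jg_j$. So for $\ell'=\lceil e^{C\sqrt t}\rceil$ with a large constant $C$, we have $E(V_{\ell'}-V_\ell)\ge2t$. By Chebyshev's inequality, $V_{\ell'}-V_\ell>t$ with probability at least $1/2$. On this event, let $V'$ be the first of the sums $V_i-V_\ell$, $i>\ell$, that exceeds $t-m$. Then
\[
0<V'-(t-m)\le g_{\ell'}=O(\sqrt t)=o(s).
\]
Condition on the symbols after position $\ell$, which are independent of $V_\ell$. With $b=(6C_0+3)g_\ell$, the interval $(t-V'-b,t-V']$ lies within $o(s)$ of $m$. Since $\Phi'(0)>1/3$, it contains $V_\ell$ with probability at least
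\[
\frac b{3s}-\frac{2C_0g_\ell}s=\frac{g_\ell}s\ge\frac1t .
\]
In that case $V_\ell+V'\in(t-b,t]$, as required.
\end{IEEEproof}

\section{Third-order term below critical growth}
If $g_i=\beta\ln i+O(1)$ with $0<\beta<1$, both (\ref{C1}) and (\ref{C2}) hold. The loss then appears in the next term. Let $\eta_n^*(c)$ be the infimum of the thresholds $\eta$ at which some code has $\varepsilon_n(\varphi_n,\eta)\le\varepsilon$. Let $M_n$ be the smallest size of a subset of ${\cal X}^n$ of probability at least $1-\varepsilon$.

We use the following result of Strassen \cite{Strassen} and Kontoyiannis and Verd\'u \cite{KV}. For an i.i.d.\ source on a finite alphabet with $\sigma^2>0$, and for $0<\varepsilon<1/2$,
\begin{equation}\label{Mn}
\ln M_n=nH+\sqrt n\,\sigma\Phi^{-1}(1-\varepsilon)-\tfrac12\ln n+O(1).
\end{equation}

\begin{theorem}
Let $g$ be an envelope with $g_i=\beta\ln i+O(1)$, where $0<\beta<1$. For an i.i.d.\ source on a finite alphabet with $\sigma^2>0$, and for $0<\varepsilon<1/2$,
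\begin{multline*}
\sup_{c\in\Cg}\alpha\eta_n^*(c)=nH+\sqrt n\,\sigma\Phi^{-1}(1-\varepsilon)\\
+\Big(\frac\beta{1-\beta}-\frac12\Big)\ln n-\frac\beta{1-\beta}\ln\ln n+O(1).
\end{multline*}
A single $c\in\Cg$ attains this expansion for infinitely many $n$.
\end{theorem}
\begin{IEEEproof}
Here $h_i=\Theta(i^{1-\beta}\ln i)$. For large $t$, put
\[
i_t=(t/\ln t)^{1/(1-\beta)},\qquad f(t)=\beta\ln i_t .
\]
By (\ref{Mn}), the claimed value is $\ln M_n+f(n)+O(1)$. As in Lemma \ref{count}, overflow probability at most $\varepsilon$ is possible if $N_c(\alpha\eta)>M_n$ and impossible if $N_c(\alpha\eta)<M_n$.

(Direct Part) Lemma \ref{direct} with $\theta=1/t$, together with (\ref{Lamh}), gives
\[
D_c(t)\le1+\sup_{i\ge0}\{g_{i+1}-h_i/t\}.
\]
For $i\le i_t$, the expression in braces is at most $f(t)+O(1)$. For $i=yi_t$ with $y\ge1$, it is at most $f(t)+\beta\ln y-by^{1-\beta}+O(1)$, with a constant $b>0$. Thus $D_c(t)\le f(t)+O(1)$ uniformly in $c$. Taking $t=\ln M_n+f(n)+C$ with a large constant $C$ gives $N_c(t)>M_n$ for large $n$.

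(Converse Part) Take $i=\lfloor yi_t\rfloor$, where the constant $y>0$ is so small that $6Kh_i\le t/2$ for large $t$. By (\ref{Lamh}) and (\ref{test}) with $\theta=1/g_{i+1}$, we have $\Delta(t)\ge f(t)-O(1)$. At $t=\ln M_n+f(n)-C$ with $C$ large, part 1 of Lemma \ref{converse} gives a cost function with $N_c(t)<M_n$.

Part 2 of that lemma gives a single $c$ with $D_c(T)\ge f(T)-O(1)$ for arbitrarily large $T$. For each such $T$, take the least $n$ with $M_n>N_c(T)$. By (\ref{Mn}), $\ln M_n=\ln N_c(T)+O(1)$, and the direct part then gives $T\sim nH$. Hence
\[
\alpha\eta_n^*(c)\ge T\ge\ln M_n+f(n)-O(1),
\]
which proves the last claim.
\end{IEEEproof}

\section{Conclusion}
We have identified the envelopes under which the overflow formulas of \cite{NM} hold for every regular cost function and every general source. Both formulas extend beyond bounded costs, but neither follows from regularity alone. For envelopes $\beta\ln i+\mathrm{const}+o(1)$ and the i.i.d.\ sources treated above, the worst-case loss has order $\ln n$, $\sqrt n$ or $n$, according as $0<\beta<1$, $\beta=1$ or $\beta>1$.

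The fixed cost functions of Lemma \ref{converse} force their loss along a subsequence of block lengths, which is what the limit superior in the definition of achievability measures. We have not determined the thresholds defined with a limit inferior, nor the worst second-order term when $\beta>1$.

\end{document}
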